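\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The Grokking Delay Beyond Convex Losses\\ and Smooth Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on a loss $g$ with step size $\alpha$ and a weak penalty $\beta h$ can fit its data early and generalize much later. Tikeng Notsawo, Dumas and Rabusseau proposed that this delay is of order $1/(\alpha\beta)$ for general regularizers. Their argument gives an upper bound for convex objectives.
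We determine the delay, with its leading constant, for nonconvex losses and nonsmooth regularizers. The step size is any constant below the stability threshold, and mini-batches may be reshuffled arbitrarily.
After memorization, the iterates stay within $O(\sqrt\beta)$ of the subgradient flow of $h$ on the zero-loss set, for as long as the loss grows quadratically around that flow. The delay is $(T+O(\sqrt\beta))/(\alpha\beta)$, where $T$ is a travel time of the flow, and the exponent $1/2$ is optimal.
For the square loss with an $\ell_1$ penalty, a rank condition reduces the uncertainty to $O(\log(1/\beta))$ steps. The growth and rank conditions both hold for every smooth regression model and almost every label vector.
\end{abstract}

\section{Introduction}

Gradient methods are usually run on models that can fit their training set in many ways, and the fit they find first need not be the one they keep. In \emph{grokking} \citep{power}, the training error vanishes early and the test error drops only much later. A weak regularizer is one known cause \citep{omnigrok,lyu}.

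\citet{notsawo} argued that the effect is not tied to weight decay. Their main theorem concerns subgradient descent with step size $\alpha$ on $f=g+\beta h$, and asserts a delay of order $1/(\alpha\beta)$. Its proof gives an upper bound on the delay when $f$ is convex. For nonconvex losses, \citet{boursier} identified the late dynamics of gradient flow with weight decay, without a rate. \citet{xu} proved quantitative bounds for ridge regression. These results leave open how many steps a nonconvex model needs under a nonsmooth penalty such as the $\ell_1$ or nuclear norm. We show the following: \emph{once the data are fitted, the iterates follow the steepest descent curve of $h$ inside the zero-loss set, at speed $\alpha\beta$. If this curve needs time $T$ to reach a given level of $h$, then training needs $T/(\alpha\beta)$ steps, up to a lower-order error that depends on the regularizer.}

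Our main result, Theorem~\ref{thm:main}, makes this precise. It bounds the delay from both sides, and it controls every iterate, where the earlier theorem controls the best one. It assumes that the loss grows quadratically around the curve. We then specialize it to sparsity and low rank, and show that the growth assumption is automatic for two broad classes of networks.

Our contributions are the following.
\begin{enumerate}[(i)]
\item For nonconvex losses, nonsmooth regularizers, constant steps and mini-batches, the loss falls to $O(\beta^2)$ and the delay is $(T+O(\sqrt\beta))/(\alpha\beta)$ (Theorem~\ref{thm:main}). Both exponents are optimal (Theorem~\ref{thm:lower}).
\item For the square loss with an $\ell_1$ penalty, under a rank condition, the delay is $T/(\alpha\beta)+O(\log(1/\beta))$. The zero-loss set may be curved, and the support may change arbitrarily often (Theorem~\ref{thm:l1}).
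\item In noiseless sparse and low-rank recovery, an error $O(\beta)$ is reached after $(T_*+o(1))/(\alpha\beta)$ steps and not before (Theorem~\ref{thm:recovery}). The earlier guarantee for this accuracy is of order $1/(\alpha\beta^2)$.
\item For smooth regression models with generic labels, and for homogeneous classifiers, a condition at initialization suffices for the whole trajectory (Theorem~\ref{thm:general}).
\end{enumerate}

Section~\ref{sec:dynamics} states the main theorem. Section~\ref{sec:beyond} studies its error term, Section~\ref{sec:general} treats networks, and Section~\ref{sec:discussion} lists the limitations. Related works, notation and proofs are in the Appendix. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\beta\to0$.

\section{Learning Dynamics: Fast and Slow Phases}
\label{sec:dynamics}

We first recall the result to be improved. Following \citet{chatterjee}, a loss $g\ge0$ is \emph{$r$-CL at $x^{(0)}$} if
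\[
0<4g(x^{(0)})<r^2\chi,\qquad
\chi:=\inf\big\{\|\nabla g(y)\|^2/g(y):\ y\in B(x^{(0)},r),\ g(y)\ne0\big\}.
\]
Under this condition, Theorem~2.1 of \citet{notsawo} makes two claims for small $\alpha$ and $\beta$. First, the loss falls to order $\beta^{C}$ at some step $t_1$, while the iterates stay in the ball. The exponent in their proof is of order $\chi/L$, where $L$ is a smoothness constant. Second, for $\eta>0$,
\begin{equation}
\label{eq:old}
\min_{t_1\le t\le t_2}f(x^{(t)})-\inf f\le\frac{(\eta+C'\alpha\beta)\beta}{2}
\iff
t_2-t_1>\frac{\dist^2(x^{(t_1)},\arg\min f)}{\alpha\beta\eta}.
\end{equation}
The proof applies the global subgradient inequality to $f$, which requires convexity, and it addresses only the implication from right to left.

\subsection{Motivating Example}
\label{sec:example}

Both directions of \eqref{eq:old} can fail. Let
\[
g(x)=\tfrac12\big(x_1^2+\tfrac14x_2^2-1\big)^2,\qquad h(x)=\|x\|_1 .
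\]
The zeros of $g$ form the ellipse $(\cos\psi,2\sin\psi)$, on which $\min h=1$. Hence $\inf f=(1+o(1))\beta$. On the arc $0<\psi<\pi/2$, steepest descent of $h$ along the ellipse reads
\[
\dot\psi=-\frac{2\cos\psi-\sin\psi}{1+3\cos^2\psi}.
\]
Points close enough to the arc are $r$-CL with $r$ as small as we like. Start at such a point, and let $\psi_0$ be the angle at which unregularized training ends. Theorem~\ref{thm:main} below gives two outcomes.

If $\tan\psi_0>2$, the iterates move to $(0,2)$, where $h=2$. For every fixed $S$, the gap $f-\inf f$ stays above $(1-o(1))\beta$ until step $S/(\alpha\beta)$. So the delay in \eqref{eq:old} is not sufficient for $\eta=1$.

If $\tan\psi_0<2$, the iterates move to the global minimizer $(1,0)$. Every fixed accuracy $\eta$ is reached within $T_*/(\alpha\beta)$ steps when $\beta$ is small, where
\[
T_*=\int_0^{\psi_0}\frac{1+3\cos^2\psi}{2\cos\psi-\sin\psi}\,d\psi
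\]
does not depend on $\eta$. So the delay in \eqref{eq:old} is not necessary for small $\eta$. The correct constant is a travel time along the zero set.

\subsection{Theoretical Insights}

Let $g=\frac1n\sum_{i=1}^ng_i$ with $g_i:\R^p\to[0,\infty)$. For a nonempty batch $b\subset[n]$, put $g_b=|b|^{-1}\sum_{i\in b}g_i$. Fix an integer $m$ and batches $b_0,b_1,\dots$ such that any $m$ consecutive batches cover $[n]$. This includes every realization of random reshuffling. We study
\begin{equation}
\label{eq:update}
x^{(t+1)}=x^{(t)}-\alpha\big(\nabla g_{b_t}(x^{(t)})+\beta H^{(t)}\big),\qquad H^{(t)}\in\partial h(x^{(t)}),
\end{equation}
with arbitrary subgradients $H^{(t)}$. Full batches give the update of \citet{notsawo}.

\begin{assumption}
\label{ass}
Each $g_i$ is of one of two types. Either it has a locally Lipschitz Hessian, or $g_i=\ell_i\circ F_i$, where $\ell_i\ge0$ is convex and both $\ell_i$ and $F_i$ have locally Lipschitz first derivatives. The regularizer is $h=h_1+h_2\ge0$, where $h_1:\R^p\to\R$ is convex and $h_2$ has a locally Lipschitz gradient. We write $\partial h=\partial h_1+\nabla h_2$.
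\end{assumption}

This assumption is in force throughout. Let $Z=\{g=0\}$ and $d(x)=\dist(x,Z)$.

\begin{definition}
A point $z\in Z$ is \emph{regular} if $g\ge\mu d^2$ near $z$ for some $\mu>0$. It is \emph{stable} if, for some $L<2/\alpha$, all the gradients $\nabla g_{b_t}$ are $L$-Lipschitz near $z$. The regular stable points form a relatively open subset $\Rc$ of $Z$.
\end{definition}

For full batches and $g\in C^2$, stability is the usual condition $\alpha\lambda_{\max}(\nabla^2g(z))<2$. Regularity does not force $Z$ to be a manifold, since corners are allowed. We therefore use the proximal normal cone
\[
N(z)=\{\nu:\ \text{for some } c>0,\ \ip{\nu}{y-z}\le c\|y-z\|^2\text{ for all }y\in Z\}.
\]
A \emph{slow flow} is a locally Lipschitz curve $z(s)$ in $Z$ such that
\begin{equation}
\label{eq:flow}
\dot z(s)\in-\partial h(z(s))-N(z(s))\qquad\text{for almost every }s.
\end{equation}
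A point $z\in Z$ is \emph{critical} if $0\in\partial h(z)+N(z)$.

\begin{theorem}
\label{thm:main}
Suppose that the run \eqref{eq:update} with $\beta=0$ converges to a point $\bar x\in\Rc$. With full batches, this holds for all small $\alpha$ whenever $g$ is $r$-CL at $x^{(0)}$.

There is a unique maximal slow flow $z:[0,S_*)\to\Rc$ with $z(0)=\bar x$, where $0<S_*\le\infty$. Its final level $h_\infty:=\inf_sh(z(s))$ is smaller than $h(\bar x)$ unless $\bar x$ is critical. For $0<\eta<h(\bar x)-h_\infty$, there is a unique time $T(\eta)>0$ with $h(z(T(\eta)))=h_\infty+\eta$.

Fix $S\in(0,S_*)$. There are $C,c,\beta_{\max}>0$ such that the following hold for all $\beta\in(0,\beta_{\max})$ and all choices of subgradients, with $t_1:=\lceil\log(1/\beta)/(c\alpha)\rceil$.
\begin{enumerate}[(1)]
\item \textbf{Memorization.} For $0\le t\le S/(\alpha\beta)$, we have $g(x^{(t)})\le C(e^{-2c\alpha t}+\beta^2)$.
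\item \textbf{Slow phase.} For $t_1\le t\le S/(\alpha\beta)$, we have $\|x^{(t)}-z(\alpha\beta t)\|\le C\sqrt\beta$.
\item \textbf{Delay.} Fix $\eta$ with $T(\eta)<S$. There is $C'$ such that, for small $\beta$ and $t_1\le t\le S/(\alpha\beta)$,
\[
h(x^{(t)})-h_\infty\ \begin{cases}>\eta&\text{if }\ \alpha\beta t\le T(\eta)-C'\sqrt\beta,\\[2pt]
<\eta&\text{if }\ \alpha\beta t\ge T(\eta)+C'\sqrt\beta.\end{cases}
\]
In particular, the first step $t_2\ge t_1$ with $h(x^{(t_2)})\le h_\infty+\eta$ satisfies
\[
t_2-t_1=\frac{T(\eta)+O(\sqrt\beta)}{\alpha\beta}.
\]
\item \textbf{Permanence.} Suppose in addition that $\{z\in Z:h(z)\le h_\infty+\eta\}$ is a compact subset of $\Rc$, and that no critical point has $h=h_\infty+\eta$. Then, for small $\beta$, the bounds $h(x^{(t)})<h_\infty+\eta$ and $g(x^{(t)})=O(\beta^2)$ hold uniformly over all $t\ge S/(\alpha\beta)$.
\end{enumerate}
\end{theorem}

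\begin{proof}[Proof Sketch]
Near $\Rc$, every $m$ steps contract the distance to $Z$, up to an error $O(\beta)$. The rescaled batch gradient $\nabla g_{b_t}/\beta$ is therefore bounded after step $t_1$. It need not converge, because both the batches and the subgradients oscillate. However, it satisfies at every step the same one-sided inequality as a normal vector of $Z$. This lets us compare the iterates directly with \eqref{eq:flow}: the squared error $E$ obeys $E'\le C(E+\beta)$. The full proof is in Section~\ref{app:main}.
\end{proof}

After step $t_1$ we have $f/\beta=h+O(\beta)$, so part (3) also holds for $f/\beta$. It is the two-sided statement that replaces \eqref{eq:old}. Part (2) likewise determines any locally Lipschitz test error up to $O(\sqrt\beta)$.

The time $T(\eta)$ is computed from $Z$, $h$ and $\bar x$ alone. The shape of the loss away from its zeros, the batch size and the order of the samples affect it only through $\bar x$. The condition on critical points in part (4) excludes only finitely many $\eta$ when $g$ and $h$ are semialgebraic, or definable in an o-minimal structure. Indeed, a lower semicontinuous definable function has finitely many Clarke critical values \citep{bdls}, and this applies to $h$ extended by $+\infty$ outside $Z$.

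In the convex case, which is the scope of the earlier proof, the leading term needs no regularity along the flow.

\begin{proposition}
\label{prop:convex}
In Theorem~\ref{thm:main}, use full batches and let $g$ and $h$ be convex. Suppose that $\nabla g$ is $L$-Lipschitz, that $\alpha\le1/L$, and that $h$ attains its minimum $h_g^*$ over $Z$. Then $z$ extends to a slow flow on $[0,\infty)$ with final level $h_g^*$. Defining $T$ and $t_2$ from this flow, we have $\alpha\beta(t_2-t_1)\to T(\eta)$ for every $\eta\in(0,h(\bar x)-h_g^*)$. Moreover, $\eta T(\eta)\to0$ as $\eta\to0$.
\end{proposition}
\begin{proof} See Section~\ref{app:convex}. \end{proof}

Thus the factor $1/\eta$ in \eqref{eq:old} is not sharp for any such convex problem.

\section{Beyond the Square-Root Error}
\label{sec:beyond}

Theorem~\ref{thm:main} locates the transition within $O(\beta^{-1/2})$ steps. We now show that this window shrinks to $O(\log(1/\beta))$ steps for $\ell_1$, and that its exponent cannot be lowered for general convex penalties.

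\subsection{Sparsity in Nonlinear Models}

Consider the square loss $g_i=\frac12(F_i(x)-y_i^*)^2$, where $F:\R^p\to\R^n$ has a locally Lipschitz Jacobian $A(x)$. For $J\subset[p]$, put
\[
E_J(z)=\{v\in\ker A(z):\ v_j=0\text{ for all }j\in J\}.
\]
The \emph{rank condition} holds at $z_0\in Z$ if, for every set $J$ of zero coordinates of $z_0$ (including $J=\emptyset$), the dimension of $E_J(z)$ is constant for $z\in Z$ near $z_0$. This is a version of the constant rank condition of \citet{janin}. It holds for every linear model, and for every smooth model with generic labels (Theorem~\ref{thm:general}).

\begin{theorem}
\label{thm:l1}
In Theorem~\ref{thm:main}, let $g$ be the square loss and let $h_1$ be a nonnegative multiple of $\|\cdot\|_1$. Suppose that the rank condition holds on $z([0,S])$. Then parts (2) and (3) hold with $\beta\log(1/\beta)$ in place of $\sqrt\beta$. In particular,
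\[
t_2-t_1=\frac{T(\eta)}{\alpha\beta}+O\Big(\frac{\log(1/\beta)}{\alpha}\Big).
\]
\end{theorem}
\begin{proof} See Section~\ref{app:l1}. \end{proof}

The error now has the order of the memorization time $t_1$. We assume neither strict complementarity nor a bound on the number of changes in the support of $z(s)$. The usual argument for smooth systems does not apply, since a coordinate near zero can flip its subgradient at every step.

\subsection{Sparse Recovery and Matrix Factorization}

Let $X\in\R^{n\times p}$ have rows $X_i$, let $\phi\in C^2(\R)$ satisfy $\phi'>0$, and set
\[
g(x)=\frac1{2n}\sum_{i=1}^n\big(\phi(X_ix)-\phi(X_ix^*)\big)^2 .
\]
Let $h$ be the $\ell_1$ norm, or the nuclear norm when $x$ is a vectorized matrix. Write $\Lambda$ for its Euclidean Lipschitz constant and $P$ for the orthogonal projector onto $\ker X$. Assume that, for some $\gamma>0$,
\begin{equation}
\label{eq:sharp}
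h(x^*+v)\ge h(x^*)+\gamma\|v\|\qquad\text{for all }v\in\ker X .
\end{equation}
For sparse or low-rank $x^*$, the null space properties with constant $\rho<1$ used by \citet{notsawo} imply \eqref{eq:sharp} with $\gamma=(1-\rho)/(1+\rho)$ \citep[Theorem~4.14 and Exercise~4.19]{foucart}. The identity link gives their noiseless problems. A link such as $\tanh$ gives a nonconvex loss.

\begin{theorem}
\label{thm:recovery}
Use full batches, take any $x^{(0)}$ with $R:=\|P(x^{(0)}-x^*)\|>0$, and let $\alpha$ be small enough. Put $\epsilon_\beta=\beta\log(1/\beta)$ for the $\ell_1$ norm and $\epsilon_\beta=\sqrt\beta$ for the nuclear norm. There are $T_*\in[R/\Lambda,R/\gamma]$, independent of $\alpha$ and $\phi$, and $C>0$ such that, for small $\beta$,
\begin{align*}
\|x^{(t)}-x^*\|&\ge\gamma(T_*-\alpha\beta t)-C\epsilon_\beta&&\text{for all }t\ge t_1,\\
\|x^{(t)}-x^*\|&\le C\beta&&\text{for all }t\ge(T_*+C\epsilon_\beta)/(\alpha\beta).
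\end{align*}
\end{theorem}
\begin{proof} See Section~\ref{app:recovery}. \end{proof}

All small error thresholds are thus crossed at nearly the same step, which accounts for the abrupt drop of the recovery error on a logarithmic scale. The recovery bounds of \citet{notsawo} need $\eta$ of order $\beta$ to certify an error $O(\beta)$, and hence of order $1/(\alpha\beta^2)$ steps.

\subsection{General Regularizers Need the Square Root}

\begin{theorem}
\label{thm:lower}
Let $g(x)=\frac12x_1^2$ on $\R^3$ and $\alpha=1$. For every $q\in(1,2]$ there are a convex coercive $h\ge0$, an initialization satisfying the CL condition, and $\eta,c>0$ such that, for small $\beta$ and all choices of subgradients,
\[
|\alpha\beta(t_2-t_1)-T(\eta)|\ge c\,\beta^{q/(q+1)},
\qquad
g(x^{(t)})\ge\tfrac12\beta^2\quad\text{for }t\le1/(2\beta).
\]
\end{theorem}
\begin{proof} See Section~\ref{app:lower}. \end{proof}

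Letting $q\to1$ shows that the exponent $1/2$ in part (3) of Theorem~\ref{thm:main} is optimal. The same is true of part (2), from which part (3) is deduced. The second bound shows that the exponent $2$ in part (1) is optimal.

\section{General Setting}
\label{sec:general}

Theorem~\ref{thm:main} applies while the flow stays in $\Rc$. In the next two settings this requires no check beyond initialization.

\paragraph{Regression.} Take the square loss with any $C^\infty$ model $F:\R^p\to\R^n$. This covers networks of any depth and width with smooth activations.

\paragraph{Classification.} Take $g_i=\frac12\max(1-q_i(x),0)^2$. Assume that the margins $q_i$ have locally Lipschitz gradients and are positively homogeneous of degree $k>0$. An example is a bias-free network with quadratic or squared ReLU activations on modular addition, with one margin for each sample and wrong class. Here $g$ is in general not $C^2$, and $Z$ may have corners.

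\begin{theorem}
\label{thm:general}
Consider classification, or regression with labels $y^*$ outside a Lebesgue null set that depends only on $F$. Then every zero of $g$ is regular. In regression, the rank condition also holds at every zero.

Suppose further that batches are full, $h$ is coercive and $g$ is $r$-CL at $x^{(0)}$. There is $\alpha_{\max}>0$ such that, for all $\alpha<\alpha_{\max}$, Theorem~\ref{thm:main} holds with $S_*=\infty$. The sublevel sets in its part (4) are compact subsets of $\Rc$, and $h_\infty$ is the value of $h$ at a critical point. The constants $C,c,\beta_{\max}$ can be chosen independently of $\alpha$.
\end{theorem}
\begin{proof} See Section~\ref{app:general}. \end{proof}

In particular, for $\ell_1$-regularized regression with generic labels, the CL condition at initialization is enough to determine the delay up to $O(\log(1/\beta))$ steps.

\section{Discussion and Conclusion}
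\label{sec:discussion}

The $1/(\alpha\beta)$ law holds for nonconvex losses and nonsmooth regularizers, once the global minimum is replaced by the level that the slow flow reaches. Its constant is a travel time of that flow. Its precision depends on the regularizer, ranging from logarithmically many steps for $\ell_1$ to nearly $\beta^{-1/2}$ steps for some convex penalties.

Several cases remain outside our results. Apart from Proposition~\ref{prop:convex}, we say nothing after the flow leaves $\Rc$. This can happen at the edge of stability, or at singular zeros for exceptional labels, which may include those of a noiseless teacher. Assumption~\ref{ass} excludes ReLU activations and some losses that are merely $C^2$. Our constants can grow exponentially with $S$, and in Theorem~\ref{thm:l1} also with the number of zero coordinates. We do not know the optimal error exponent for the nuclear norm. Finally, outside Theorem~\ref{thm:recovery}, whether a lower value of $h$ means a lower test error depends on the task.

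\appendix

\section{Related Works}

\paragraph{Grokking as a slow flow.}
The closest work after \citet{notsawo} is that of \citet{boursier}. They prove that gradient flow with vanishing weight decay converges to the Riemannian flow of the squared norm. They assume a $C^3$ definable loss and a Morse--Bott manifold of minimizers, which may be only local minimizers. The two-phase description is theirs, and it builds on \citet{katzenberger} and \citet{li}. \citet{musat} gives a related account, and \citet{kim} studies the effect of this flow on the network function. Our additions are the nonsmooth penalties, constant steps, mini-batches, zero sets with corners, and error bounds. For smooth flows, a first-order error is classical \citep{fenichel}.

\paragraph{Constant steps and other penalties.}
\citet{xu} prove delay and generalization bounds for gradient descent on ridge regression. \citet{berthier} studies constant-step descent on $g+\beta h$ for smooth functions and a linear zero set. His derivations are formal, and they include the edge of stability, which we do not treat. \citet{kur} analyze the statistics of $\ell_r$-regularized estimators near interpolation.

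\paragraph{Tools.}
The comparison of two trajectories through monotonicity and Gr\"onwall's lemma comes from the theory of monotone flows and sweeping processes \citep{brezis,moreau}. Lemma~\ref{lem:geom}(c) says that $Z$ is prox-regular \citep{prt}. Lemma~\ref{lem:attract} adapts the analysis of cyclic projections \citep{bauschke}, and \citet{aiming} also use the distance to $Z$ to analyze SGD. The use of Sard's theorem for generic labels follows \citet{cooper}.

The Lyapunov function in Section~\ref{app:l1}, a maximum over projections, is adapted from proofs that reflection in a fixed polyhedron is Lipschitz \citep{dupuis,desch}. \citet{stg} prove a related bound for flows of polyhedral functions. Those results concern flat geometry. Here the projections move with $z(s)$, and part (2) of Theorem~\ref{thm:main} controls the error caused by curvature.

\section{Notations}

The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, and $[n]=\{1,\dots,n\}$. Unnumbered constants $C,c>0$ may change from line to line. They never depend on $\beta$, on $t$ or on the chosen subgradients. For $\beta>0$ we set
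\[
\delta=\alpha\beta,\qquad \lambda^{(t)}=\nabla g_{b_t}(x^{(t)})/\beta,\qquad\text{so that}\qquad x^{(t+1)}=x^{(t)}-\delta(\lambda^{(t)}+H^{(t)}).
\]
Let $\hat x(s)$ be the piecewise affine curve with $\hat x(\delta t)=x^{(t)}$. When comparing it with a slow flow $z$, we write $-\dot z=H+\nu$ with $H\in\partial h(z)$ and $\nu\in N(z)$, and we put
\[
t=\lfloor s/\delta\rfloor,\qquad e=\hat x(s)-z(s),\qquad \tilde e=x^{(t)}-z(s).
\]
Then, for almost every $s$,
\begin{equation}
\label{eq:edot}
\dot e=-\lambda^{(t)}-(H^{(t)}-H)+\nu .
\end{equation}
Finally, $\sigma(z)=\dist(0,\partial h(z)+N(z))$ is the slope of $h$ on $Z$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In the lemmas, $K$ is a nonempty compact subset of $\Rc$ and $U=\{x:\dist(x,K)\le\rho\}$. The constants attached to $K$ remain valid when $\alpha$ is decreased.

\begin{lemma}[Geometry near the zero set]
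\label{lem:geom}
There are $\mu,M,\Lambda,\kappa>0$ and $0<L<2/\alpha$ such that the following hold for all small $\rho$. Let $x\in U$, let $\pi$ be a nearest point of $Z$ to $x$, and put $d=d(x)$.
\begin{enumerate}[(a)]
\item We have $g(x)\ge\mu d^2$, and the subgradients of $h$ on $B(\pi,4\rho)$ have norm at most $\Lambda$. For $r\le4\rho$, $y,y'\in B(\pi,r)$ and every $t$,
\[
\nabla g_{b_t}(y)-\nabla g_{b_t}(y')=Q(y-y')
\]
for some symmetric matrix $Q$ with spectrum in $[-Mr,L]$.
\item For every nonempty $b\subset[n]$ and every $y\in Z$,
\[
g_b(x)\le d\,\|\nabla g_b(x)\|+Md^3,\qquad \ip{\nabla g_b(x)}{y-x}\le Md\,\|y-x\|^2 .
\]
\item Let $z\in Z\cap U$ and $\nu\in N(z)$. There are points $x_k\to z$ such that $k\nabla g(x_k)\to\nu$ and $k\,d(x_k)$ is bounded. Moreover, $\ip{\nu}{y-z}\le\kappa\|\nu\|\|y-z\|^2$ for all $y\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, one triple $(\mu,L,\Lambda)$ works on all balls of radius $6\rho$ centered in $K$ when $\rho$ is small. The constants $C$ below refer to a fixed large ball, so they do not depend on $\rho$. Each $g_i$ and its gradient vanish on $Z$, so $\|\nabla g_i(x)\|\le Cd$. This gives the second inequality of (b) when $\|y-x\|\ge1$. We now treat nearby points.

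Suppose that $g_i=\ell_i\circ F_i$. The map $\nabla\ell_i\circ F_i$ is locally Lipschitz and vanishes on $Z$, so its norm at $y'$ is at most $Cd(y')$. Convexity of $\ell_i$ and a Taylor expansion of $F_i$ give
\[
g_i(y)\ge g_i(y')+\ip{\nabla g_i(y')}{y-y'}-Cd(y')\|y-y'\|^2 .
\]
Taking $y'=x$ and $y\in Z$ gives the second inequality of (b) for $g_i$. Taking $y,y'\in B(\pi,r)$ shows that $g_i+Cr\|\cdot\|^2$ is convex on that ball.

Suppose instead that $g_i$ has a locally Lipschitz Hessian. Then $Q_0=\nabla^2g_i(\pi)$ is positive semidefinite, which gives the same convexity property. For $y\in Z$, Taylor expansions of $\nabla g_i$ at $\pi$ give
\[
\|Q_0(y-\pi)\|\le C\|y-\pi\|^2,\qquad \|\nabla g_i(x)-Q_0(x-\pi)\|\le Cd^2 .
\]
Since $d\le\|y-x\|$ and $\|y-\pi\|\le2\|y-x\|$,
\[
\ip{\nabla g_i(x)}{y-x}\le\ip{x-\pi}{Q_0(y-\pi)}-\ip{x-\pi}{Q_0(x-\pi)}+Cd^2\|y-x\|\le Cd\|y-x\|^2 .
\]

Now average over $i\in b$. For $M$ large, the second inequality of (b) holds and $g_b+\frac{Mr}2\|\cdot\|^2$ is convex on $B(\pi,r)$. With $r=d$ and $g_b(\pi)=0$, this convexity gives the first inequality of (b). To obtain $Q$ in (a), average the Hessian of a mollification of $g_{b_t}$ along $[y',y]$ and pass to a limit. Boundary points of the ball follow by continuity.

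For (c), let $c$ be the constant attached to $\nu$ in the definition of $N(z)$. Let $x_k$ minimize
\[
k\,g(x)-\ip{\nu}{x-z}+(c+1)\|x-z\|^2
\]
over $B(z,1)$. The minimum is at most $0$. So any cluster point $x_\infty$ lies in $Z$ and satisfies $(c+1)\|x_\infty-z\|^2\le\ip{\nu}{x_\infty-z}$, which forces $x_\infty=z$. Hence $x_k\to z$, and for large $k$ stationarity gives $k\nabla g(x_k)=\nu-2(c+1)(x_k-z)\to\nu$.

Parts (a) and (b) also hold with $2\rho$ in place of $\rho$, so they apply to $x_k$. They give $d(x_k)\le(2/\mu)\|\nabla g(x_k)\|$ for large $k$. Multiply the second inequality of (b), for $b=[n]$, by $k$ and let $k\to\infty$. This proves (c) with $\kappa=2M/\mu$.
\end{proof}

\begin{lemma}[Attraction]
\label{lem:attract}
For $\rho$ small enough there are $C,c>0$ with the following property, for all small $\beta\ge0$. If $x^{(\tau)},\dots,x^{(t)}\in U$, then
\[
d(x^{(t)})\le Ce^{-c\alpha(t-\tau)}d(x^{(\tau)})+C\beta .
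\]
Moreover, $\|\nabla g_{b_t}(x)\|\le Ld(x)$ and $g(x)\le Cd(x)^2$ on $U$.
\end{lemma}

\begin{proof}
The last two bounds follow from smoothness. Take $\rho$ so small that $4M\rho\le L$, $M\rho\le\mu/(2m)$ and $(1+4\alpha M\rho)^m\le2$. Put $y_0=x^{(\tau)}$ and $d=d(y_0)$, and let $\pi$ be a nearest zero. Consider $m$ unregularized steps
\[
y_{k+1}=y_k-\alpha G_k,\qquad G_k=\nabla g_{b_{\tau+k}}(y_k).
\]
By Lemma~\ref{lem:geom}(a) and $\alpha L<2$, each step fixes $\pi$ and is $(1+\alpha Mr)$-Lipschitz on $B(\pi,r)$ for $r\le4\rho$. If $m\alpha\beta\Lambda\le\rho$, induction on $k\le m$ gives
\begin{equation}
\label{eq:window}
\|y_k-\pi\|\le2d,\qquad \|x^{(\tau+k)}-y_k\|\le2m\alpha\beta\Lambda .
\end{equation}

Write $G_k=Q(y_k-\pi)$, where $Q$ has spectrum in $[-2Md,L]$. Every $a$ in this interval satisfies $a^2\le La+4LMd$. Hence $\ip{G_k}{y_k-\pi}\ge\|G_k\|^2/L-16Md^3$. Expanding the squares gives
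\begin{equation}
\label{eq:fejer}
\|y_m-\pi\|^2\le d^2+32m\alpha Md^3-\alpha\Big(\frac2L-\alpha\Big)\sum_{k<m}\|G_k\|^2 .
\end{equation}

The $m$ batches cover $[n]$, so $\sum_{k<m}g_{b_{\tau+k}}\ge g$. Thus $g_{b_{\tau+k}}(y_0)\ge\mu d^2/m$ for some $k<m$. For this $k$, Lemma~\ref{lem:geom}(b) and $\alpha L<2$ give
\[
\frac{\mu d}{2m}\le\|\nabla g_{b_{\tau+k}}(y_0)\|\le\|G_k\|+L\|y_k-y_0\|\le2\sum_{j<m}\|G_j\| .
\]
Therefore $\sum_{j<m}\|G_j\|^2\ge\mu^2d^2/(16m^3)$. For small $\rho$ the cubic term in \eqref{eq:fejer} is absorbed, and $\|y_m-\pi\|\le(1-c\alpha)d$. With \eqref{eq:window} we obtain
\[
d(x^{(\tau+m)})\le(1-c\alpha)d+2m\alpha\beta\Lambda,\qquad d(x^{(\tau+k)})\le2d+2m\alpha\beta\Lambda\quad(k\le m).
\]
Iterating over blocks of $m$ steps proves the lemma.
\end{proof}

From now on, $\rho$ is fixed so that both lemmas hold and $Z\cap U\subset\Rc$.

\begin{lemma}[The slow flow]
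\label{lem:flow}
From each point of $\Rc$ there is a unique maximal slow flow in $\Rc$. It is defined for all $s\ge0$ if it stays in a compact subset of $\Rc$. Every slow flow satisfies
\begin{equation}
\label{eq:energy}
\frac{d}{ds}h(z(s))=-\|\dot z(s)\|^2=-\sigma(z(s))^2\qquad\text{for almost every }s .
\end{equation}
Inside $U$, we have $\|\dot z\|\le\Lambda$ and $\|\nu\|\le2\Lambda$. The slope $\sigma$ is lower semicontinuous on $\Rc$, where it vanishes exactly at the critical points.
\end{lemma}

\begin{proof}
Let $s$ be an interior time at which $z$ and $h\circ z$ are differentiable and \eqref{eq:flow} holds. Take any $\xi\in\partial h_1(z(s))$ and $\nu'\in N(z(s))$. For a suitable $c$, both functions
\[
s'\mapsto h_1(z(s'))-\ip{\xi}{z(s')},\qquad s'\mapsto c\|z(s')-z(s)\|^2-\ip{\nu'}{z(s')}
\]
are minimal at $s$. Hence $(h\circ z)'(s)=\ip{v}{\dot z(s)}$ for every $v\in\partial h(z(s))+N(z(s))$. The choice $v=-\dot z(s)$ gives the first equality in \eqref{eq:energy}. For any other $v$, Cauchy--Schwarz then gives $\|\dot z\|\le\|v\|$, which proves the second. In $U$ we have $\sigma\le\Lambda$, and the bounds on $\dot z$ and $\nu$ follow.

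By Lemma~\ref{lem:geom}(c), $N$ has a closed graph over $Z\cap U$. The map $\partial h$ is locally bounded and has a closed graph. This gives the claims on $\sigma$.

For two slow flows $z,z'$ in $U$, monotonicity of $\partial h_1$ and Lemma~\ref{lem:geom}(c) give $\frac d{ds}\|z-z'\|^2\le C\|z-z'\|^2$. Gr\"onwall's lemma gives local uniqueness, and hence uniqueness.

For existence from $z_0\in\Rc$, take $K=\{z_0\}$ and run \eqref{eq:update} from $z_0$. By Lemma~\ref{lem:attract}, $d(x^{(t)})\le C\beta$ and $\|\lambda^{(t)}\|\le C$ while the run is in $U$. So the curves $\hat x$ are uniformly Lipschitz and stay in $U$ on an interval $[0,s_0]$ independent of $\beta$. Put $\xi^{(t)}=H^{(t)}-\nabla h_2(x^{(t)})$. Along a sequence $\beta\to0$, the curves converge uniformly to a Lipschitz curve $z$ in $Z$. The step functions $\lambda^{(t)}$ and $\xi^{(t)}$ converge weakly in $L^2$ to limits $\lambda$ and $\xi$, and $-\dot z=\lambda+\xi+\nabla h_2(z)$. Lemma~\ref{lem:geom}(b) and convexity give
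\[
\ip{\lambda^{(t)}}{y-x^{(t)}}\le C\|y-x^{(t)}\|^2\quad(y\in Z),\qquad
\ip{\xi^{(t)}}{y-x^{(t)}}\le h_1(y)-h_1(x^{(t)})\quad(y\in\R^p).
\]
For each $y$, these inequalities pass to the weak limit for almost every $s$. Using countable dense sets of $y$, we get $\lambda\in N(z)$ and $\xi\in\partial h_1(z)$ almost everywhere. So $z$ is a slow flow.

Finally, a flow confined to a compact subset of $\Rc$ is Lipschitz. It has a limit at any finite endpoint and can be continued from there.
\end{proof}

\begin{lemma}[Tracking]
\label{lem:track}
Fix $D,S>0$. Let $z$ be a slow flow with values in $K$ on an interval $[\delta\tau,s_1]$ of length at most $S$. Suppose that $d(x^{(\tau)})\le D\beta$ and $\|x^{(\tau)}-z(\delta\tau)\|\le\sqrt\beta$. Then, for small $\beta$ and $\tau\le t\le s_1/\delta$,
\[
x^{(t)}\in U,\qquad d(x^{(t)})\le C\beta,\qquad \|x^{(t)}-z(\delta t)\|\le C\sqrt\beta .
\]
The constant $C$ and the threshold on $\beta$ do not depend on $z$ or $\tau$.
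\end{lemma}

\begin{proof}
Suppose that $x^{(\tau)},\dots,x^{(t)}\in U$. Lemma~\ref{lem:attract} gives $d(x^{(t)})\le C\beta$ and $\|\lambda^{(t)}\|\le C$. On the step that starts at time $\delta t$ we therefore have $\|\dot e\|\le C$ and $\|e-\tilde e\|\le C\beta$. Let $\pi$ be a zero nearest to $x^{(t)}$, so that $\|\pi-z\|\le2\|\tilde e\|$. The three terms of \eqref{eq:edot} satisfy
\begin{align*}
-\ip{\tilde e}{\lambda^{(t)}}&\le M\beta^{-1}d(x^{(t)})\|\tilde e\|^2\le C\|\tilde e\|^2&&\text{by Lemma~\ref{lem:geom}(b)},\\
-\ip{\tilde e}{H^{(t)}-H}&\le C\|\tilde e\|^2&&\text{by Assumption~\ref{ass}},\\
\ip{\tilde e}{\nu}&=\ip{x^{(t)}-\pi}{\nu}+\ip{\pi-z}{\nu}\le C\beta+8\kappa\Lambda\|\tilde e\|^2&&\text{by Lemma~\ref{lem:geom}(c)}.
\end{align*}
Hence $\frac d{ds}\|e\|^2\le C(\|e\|^2+\beta)$. Gr\"onwall's lemma gives $\|e\|^2\le2e^{CS}\beta$ up to time $\min(\delta(t+1),s_1)$. For small $\beta$ this is at most $\rho^2$. So $x^{(t+1)}\in U$ if $\delta(t+1)\le s_1$, and induction on $t$ completes the proof.
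\end{proof}

The next lemma is essentially due to \citet{karimi} and \citet{chatterjee}. We include the proof for our smoothness class.

\begin{lemma}[The CL condition]
\label{lem:cl}
(a) If $\|\nabla g\|^2\ge\chi g$ near $z\in Z$ for some $\chi>0$, then $z$ is regular.

(b) Let $g$ be $r$-CL at $x^{(0)}$ and use full batches. For all small $\alpha$, the unregularized run $\bar x^{(t)}$ converges to a point $\bar x\in\Rc$ interior to $B(x^{(0)},r)$, and $\|\bar x^{(t)}-\bar x\|\le re^{-\chi\alpha t/4}$.
\end{lemma}

\begin{proof}
(a) Along the gradient flow of $g$ from a point $x$ near $z$, the quantity $2\sqrt{g/\chi}$ decreases at least as fast as arc length increases. So this flow stays near $z$ and converges to a zero within distance $2\sqrt{g(x)/\chi}$ of $x$. Thus $g\ge\chi d^2/4$ near $z$.

(b) Let $L$ be a Lipschitz constant of $\nabla g$ on $B(x^{(0)},2r)$. Write $u_t=g(\bar x^{(t)})$ and $G_t=\nabla g(\bar x^{(t)})$. Take $\alpha\le1/L$ so small that $\alpha\|\nabla g\|\le r$ on $B(x^{(0)},r)$ and
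\[
r':=\frac{2\sqrt{u_0/\chi}}{1-\alpha L/2}<r .
\]
While $\bar x^{(t)}\in B(x^{(0)},r)$, we have $u_t-u_{t+1}\ge\alpha(1-\alpha L/2)\|G_t\|^2$ and $\|G_t\|^2\ge\chi u_t$. Therefore
\[
u_{t+1}\le e^{-\alpha\chi/2}u_t,\qquad \alpha\|G_t\|\le r'\,\frac{\sqrt{u_t}-\sqrt{u_{t+1}}}{\sqrt{u_0}} .
\]
Summing shows that the run stays in $B(x^{(0)},r')$ and converges to a zero at the stated rate. This zero is regular by (a), and stable since $\alpha L\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:cl} gives the claim about the CL condition, and Lemma~\ref{lem:flow} gives the flow. By uniqueness, a flow that meets a critical point is constant afterwards. So $\sigma(z(s))>0$ whenever $h(z(s))>h_\infty$. By \eqref{eq:energy}, $h\circ z$ is strictly decreasing above $h_\infty$, and $T(\eta)$ is well defined. If $\bar x$ is not critical, then $\sigma$ is bounded away from zero near $\bar x$, so $h_\infty<h(\bar x)$.

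\emph{Step 1: the fast phase.} Let $K\subset\Rc$ be a compact set containing $z([0,S])$. The unregularized run $\bar x^{(t)}$ eventually stays in $U$. By Lemma~\ref{lem:attract}, its step lengths decay geometrically, so
\begin{equation}
\label{eq:fast}
\|\bar x^{(t)}-\bar x\|\le C_0e^{-c_0\alpha t}\qquad\text{for all }t\ge0,
\end{equation}
for some $C_0,c_0>0$. The constant $c$ of the theorem is the smaller of $c_0$ and the constant $c$ of Lemma~\ref{lem:attract}.

There is $M'$ such that each map $x\mapsto x-\alpha\nabla g_{b_t}(x)$ is $(1+\alpha M'r)$-Lipschitz on $B(\bar x,r)$, for all $r\le C_0+1$. For $r\le4\rho$ this is Lemma~\ref{lem:geom}(a). For larger $r$ it follows from local Lipschitz continuity of the gradients. Put $E_t=\|x^{(t)}-\bar x^{(t)}\|$, so that $E_0=0$. While $E_t\le\sqrt\beta\le1$,
\[
E_{t+1}\le\big(1+\alpha M'(C_0e^{-c_0\alpha t}+\sqrt\beta)\big)E_t+C\alpha\beta .
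\]
The product of these factors over $t\le t_1$ is bounded, because $\alpha t_1\sqrt\beta\to0$. By induction, $E_t\le C\beta\log(1/\beta)\le\sqrt\beta$ for all $t\le t_1$ when $\beta$ is small.

Let $t_0$ be the first step with $C_0e^{-c_0\alpha t_0}\le\rho/2$. Then $x^{(t)}\in U$ for $t_0\le t\le t_1$. Lemma~\ref{lem:attract} gives $d(x^{(t)})\le C(e^{-c\alpha t}+\beta)$ on this range. The earlier iterates are bounded and $\alpha t_0\le C$, so part (1) holds for $t\le t_1$. Since $\|z(\delta t_1)-\bar x\|\le\Lambda\delta t_1$, we also get
\begin{equation}
\label{eq:junction}
d(x^{(t_1)})\le C\beta,\qquad \|x^{(t_1)}-z(\delta t_1)\|\le C\beta\log(1/\beta).
\end{equation}

\emph{Step 2: the slow phase.} By \eqref{eq:junction}, Lemma~\ref{lem:track} applies on $[\delta t_1,S]$. It gives part (2) and the rest of part (1). The constants so far depend on the run only through $K$, $S$, $C_0$, $c_0$ and an upper bound on $\alpha$ for which $K$ is stable.

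\emph{Step 3: the delay.} Write $T=T(\eta)$ and $u=h_\infty+\eta$. By lower semicontinuity, $\sigma(z(s))\ge\sigma_0>0$ for $s$ near $T$. For all small $\Delta>0$, \eqref{eq:energy} gives
\[
h(z(s))\ge u+\sigma_0^2\Delta\quad(s\le T-\Delta),\qquad h(z(s))\le u-\sigma_0^2\Delta\quad(s\ge T+\Delta).
\]
By part (2), $|h(x^{(t)})-h(z(\delta t))|\le C\sqrt\beta$. Take $\Delta=C'\sqrt\beta$ with $C'>C/\sigma_0^2$. Since $\delta t_1=O(\beta\log(1/\beta))$, this proves part (3).

\emph{Step 4: permanence.} Now apply the lemmas with $K=\{z\in Z:h(z)\le u\}$. Flows that start in $K$ stay in $K$ and exist for all time. By compactness and lower semicontinuity, we can choose $\sigma_1,\varepsilon>0$ such that
\[
\sigma\ge\sigma_1\ \text{ on }K\cap\{h\ge u-2\varepsilon\},\qquad 2\varepsilon\le\sigma_1^2,\qquad h(z(S))\le u-2\varepsilon .
\]
By \eqref{eq:energy}, every flow in $K$ has $h\le u-2\varepsilon$ after one unit of time.

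Put $\tau_j=\lfloor S/\delta\rfloor+j\lceil1/\delta\rceil$. We show by induction that the iterates from $\tau_0$ to $\tau_j$ lie in $U$, and that $h(x^{(\tau_j)})\le u-\varepsilon$. Step 2 gives the case $j=0$, together with $d(x^{(\tau_0)})\le C\beta$.

Assume the claim for $j$. Lemma~\ref{lem:attract}, applied from $\tau_0$, gives $d(x^{(\tau_j)})\le D\beta$ with $D$ independent of $j$. For small $\beta$, a zero nearest to $x^{(\tau_j)}$ has $h\le u-\varepsilon/2$, so it lies in $K$. Start a slow flow there at time $\delta\tau_j$, and apply Lemma~\ref{lem:track} on an interval of length $2$. Up to step $\tau_{j+1}$, the iterates lie in $U$ and satisfy $h\le u-\varepsilon/2+C\sqrt\beta<u$. Also $h(x^{(\tau_{j+1})})\le u-2\varepsilon+C\sqrt\beta\le u-\varepsilon$. No constant depends on $j$, so the induction closes. Lemma~\ref{lem:attract} then gives $g(x^{(t)})\le C\beta^2$ for all $t\ge\tau_0$.
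\end{proof}

\subsection{Proof of Proposition~\ref{prop:convex}}
\label{app:convex}

The set $Z$ is closed and convex, and $N$ is its normal cone. So $\partial h+N$ is maximal monotone, and \eqref{eq:flow} has a unique Lipschitz solution on $[0,\infty)$ from each point of $Z$ \citep[Theorem~3.1]{brezis}. Let $x^*$ minimize $h$ on $Z$. Then $\frac12\frac d{ds}\|z-x^*\|^2\le h_g^*-h(z)$, so the nonincreasing function $h(z(s))-h_g^*$ is integrable. It therefore tends to $0$, and by dominated convergence
\[
\eta T(\eta)\le\int_0^\infty\min\{\eta,\,h(z(s))-h_g^*\}\,ds\longrightarrow0\qquad(\eta\to0).
\]
Critical points minimize $h$ on $Z$. By \eqref{eq:energy}, $h\circ z$ is strictly decreasing above $h_g^*$. It remains to show that $\sup\|e\|\to0$ on $[\delta t_1,S]$ for every $S$.

By \eqref{eq:junction}, $e(\delta t_1)\to0$ and $g(x^{(t_1)})=O(\beta^2)$. As long as $\|e\|\le1$, the iterates lie in a fixed compact set, on which the subgradients of $h$ are bounded by some $\Lambda$. Since $\alpha L\le1$, the descent lemma gives
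\[
g(x^{(t+1)})\le g(x^{(t)})-\tfrac12\delta\beta\big(\|\lambda^{(t)}\|^2-\Lambda^2\big).
\]
Summing from $t_1$ gives $g(x^{(t)})\le C\beta$ and $\sum_t\delta\|\lambda^{(t)}\|^2\le C$. By compactness, $d(x^{(t)})\le\omega_\beta$ for some $\omega_\beta\to0$.

Convexity gives $\ip{\tilde e}{\lambda^{(t)}}\ge0$, $\ip{\tilde e}{H^{(t)}-H}\ge0$ and $\ip{\tilde e}{\nu}\le2\Lambda d(x^{(t)})$. Hence
\[
\tfrac12\tfrac d{ds}\|e\|^2\le2\Lambda\omega_\beta+\delta\big(\|\lambda^{(t)}\|+2\Lambda\big)^2 .
\]
Integration gives $\|e\|^2\le\|e(\delta t_1)\|^2+C(\omega_\beta+\delta)=o(1)$. In particular, $\|e\|$ never reaches $1$ on $[\delta t_1,S]$ when $\beta$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:l1}}
\label{app:l1}

By Step 2 of Section~\ref{app:main}, we already have, on $[\delta t_1,S]$,
\begin{equation}
\label{eq:apriori}
d(x^{(t)})\le C\beta,\qquad \|e-\tilde e\|\le C\beta,\qquad \|\tilde e\|^2\le C\beta .
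\end{equation}

\paragraph{Localization.}
Let $P_J(z)$ be the orthogonal projector onto $E_J(z)$, and let $\mathbf{e}_j$ be the $j$th basis vector. Take $z_0\in z([0,S])$, and let $I$ be its set of zero coordinates. Choose $r>0$ so that no coordinate outside $I$ vanishes on $B(z_0,2r)$, and so that $\dim E_J$ is constant on $W=Z\cap B(z_0,2r)$ for every $J\subset I$.

The pseudoinverse is locally Lipschitz on matrices of a fixed rank. So each $P_J$ is Lipschitz on $W$, and $\|v-P_\emptyset(z)v\|\le C\|A(z)v\|$ for all $z\in W$ and all $v$. For $j\in I\setminus J$, the vector $P_J\mathbf e_j$ vanishes exactly when $\dim E_{J\cup\{j\}}=\dim E_J$. Hence it vanishes either everywhere on $W$ or nowhere on $W$. In the second case, compactness gives $\|P_J\mathbf e_j\|\ge\theta$ for some $\theta>0$ common to all such pairs $(J,j)$. In that case $E_{J\cup\{j\}}$ is the orthogonal complement of $P_J\mathbf e_j$ in $E_J$, so
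\begin{equation}
\label{eq:pyth}
\|P_Je\|^2-\|P_{J\cup\{j\}}e\|^2=\frac{(P_Je)_j^2}{\|P_J\mathbf e_j\|^2}.
\end{equation}

By compactness, $[0,S]$ splits into finitely many intervals, each mapped by $z$ into one such ball $B(z_0,r)$. We work on one of them, at times $s\ge\delta t_1$. For small $\beta$, \eqref{eq:apriori} gives $x^{(t)}\in B(z_0,2r)$. All projectors below are evaluated at $z=z(s)$.

\paragraph{Normal components.}
Since $F=y^*$ on $Z$, we have
\[
A(z)\tilde e=F(x^{(t)})-y^*+O(\|\tilde e\|^2)=O(\beta)
\]
by \eqref{eq:apriori}. So there is a constant $C_1>0$ such that
\begin{equation}
\label{eq:tangent}
\|\tilde e-P_\emptyset e\|\le\varepsilon:=C_1\beta .
\end{equation}
Next, $\nabla g_b(x)=A(x)^\top w$ for a vector $w$ of weighted residuals with $\|w\|\le Cd(x)$. Since $P_JA(z)^\top=0$, we get $\|P_J\nabla g_b(x)\|\le Cd(x)\|x-z\|$. Apply this to $x^{(t)}$, and to the points $x_k$ of Lemma~\ref{lem:geom}(c). It gives
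\begin{equation}
\label{eq:normal}
\|P_J\lambda^{(t)}\|\le C\|\tilde e\|,\qquad P_J\nu=0 .
\end{equation}

\paragraph{A Lyapunov function.}
Set $a_0=0$ and $a_{k+1}=a_k+(\sqrt{a_k}+2)^2/\theta^2$. Define
\[
V_J(s)=\|P_Je\|^2+a_{|J|}\varepsilon^2,\qquad V(s)=\max_{J\subset I}V_J(s).
\]
These functions are Lipschitz. For almost every $s$, we have $V'(s)=V_J'(s)$ for any maximizing set $J$. Fix such $s$ and $J$, and put $k=|J|$ and $v=P_Je$. The inequality $V_J\ge V_\emptyset$ gives
\[
\|P_\emptyset e-v\|^2=\|P_\emptyset e\|^2-\|v\|^2\le a_k\varepsilon^2 .
\]
With \eqref{eq:tangent}, this yields
\begin{equation}
\label{eq:close}
\|\tilde e-v\|\le(\sqrt{a_k}+1)\varepsilon .
\end{equation}

We claim that
\begin{equation}
\label{eq:sign}
\ip{v}{\xi-\xi'}\ge0\qquad\text{for all }\xi\in\partial h_1(x^{(t)})\text{ and }\xi'\in\partial h_1(z).
\end{equation}
We check each coordinate. If $j\notin I$, then $x_j^{(t)}$ and $z_j$ are nonzero with the same sign, so $\xi_j=\xi'_j$. Now let $j\in I$ with $v_j\ne0$. Then $j\notin J$ and $P_J\mathbf e_j\ne0$. The inequality $V_J\ge V_{J\cup\{j\}}$ and \eqref{eq:pyth} give
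\[
|v_j|\ge\theta\sqrt{a_{k+1}-a_k}\;\varepsilon=(\sqrt{a_k}+2)\varepsilon .
\]
By \eqref{eq:close}, $\tilde e_j=x^{(t)}_j-z_j$ is nonzero and has the sign of $v_j$. Monotonicity of $\partial|\cdot|$ gives $v_j(\xi_j-\xi'_j)\ge0$. This proves \eqref{eq:sign}.

\paragraph{Conclusion.}
Differentiate $\|P_Je\|^2=e^\top P_Je$. Using \eqref{eq:edot}, \eqref{eq:normal}, \eqref{eq:sign} and the Lipschitz continuity of $\nabla h_2$, we get
\[
V'=e^\top\dot P_Je+2\ip{v}{\dot e}\le C\|e\|^2+C\|v\|\,\|\tilde e\| .
\]
By \eqref{eq:apriori} and \eqref{eq:tangent}, each of $\|e\|$, $\|\tilde e\|$ and $\|v\|$ is at most $\sqrt V+C\beta$. So $V'\le C(V+\beta^2)$. Also $V\le\|e\|^2+C\beta^2$. Gr\"onwall's lemma gives $\|e(s)\|\le C(\|e(s_0)\|+\beta)$, where $s_0$ is the initial time of the interval.

Chain this bound over the finitely many intervals, starting from \eqref{eq:junction}. We obtain $\|e\|\le C\beta\log(1/\beta)$ on $[\delta t_1,S]$. Step 3 of Section~\ref{app:main}, with $\Delta=C'\beta\log(1/\beta)$, gives the delay. \qed

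\subsection{Proof of Theorem~\ref{thm:recovery}}
\label{app:recovery}

Here $Z=x^*+\ker X$ and $N(z)=(\ker X)^\perp$. Write $x-x^*=v+w$ with $v=P(x-x^*)$, so that $d(x)=\|w\|$. The loss depends only on $w$, and $P\nabla g=0$. On compact sets, $\phi'$ is bounded above and away from zero. So, for $\|w\|\le\|w^{(0)}\|+1$,
\[
g\ge c\|w\|^2,\qquad \ip{\nabla g}{w}\ge c\|w\|^2,\qquad \|\nabla g\|\le C\|w\| .
\]
For small $\alpha$ it follows that $\Rc=Z$ and $\|w^{(t+1)}\|\le(1-c\alpha)\|w^{(t)}\|+\delta\Lambda$. Thus the unregularized run converges to $\bar x=x^*+v^{(0)}$. Combined with \eqref{eq:junction}, the same recursion gives $\|w^{(t)}\|\le C\beta$ for all $t\ge t_1$.

The slow flow from $\bar x$ does not depend on $\alpha$ or $\phi$. By \eqref{eq:sharp},
\[
\tfrac12\tfrac d{ds}\|z-x^*\|^2\le h(x^*)-h(z)\le-\gamma\|z-x^*\| .
\]
Since $\|\dot z\|\le\Lambda$, the flow reaches $x^*$ at a time $T_*\in[R/\Lambda,R/\gamma]$ and stays there. Moreover, $\|z(s)-x^*\|\ge\gamma(T_*-s)$. The rank condition holds because $\ker A(z)=\ker X$ for all $z$. Theorems~\ref{thm:main} and~\ref{thm:l1}, with $S=T_*+1$, give the lower bound. They also give $\|v^{(t)}\|\le C\epsilon_\beta$ at $t=\lceil T_*/\delta\rceil$.

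For later steps, we have $v^{(t+1)}=v^{(t)}-\delta PH^{(t)}$ and
\[
\ip{H^{(t)}}{v^{(t)}}\ge h(x^{(t)})-h(x^*+w^{(t)})\ge\gamma\|v^{(t)}\|-2\Lambda\|w^{(t)}\| .
\]
Therefore $\|v^{(t+1)}\|^2\le\|v^{(t)}\|^2-2\delta\gamma\|v^{(t)}\|+C_2\delta\beta$ for some constant $C_2>0$. If $\|v^{(t)}\|\ge C_2\beta/\gamma$, this gives $\|v^{(t+1)}\|\le\|v^{(t)}\|-\delta\gamma/2$. Otherwise $\|v^{(t+1)}\|\le C_2\beta/\gamma+\delta\Lambda$. So after $O(\epsilon_\beta/\delta)$ more steps, $\|v^{(t)}\|\le C\beta$ holds forever. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Write $x=(a,y,w)$, so that $g=a^2/2$. Start at $x^{(0)}=(\frac14,0,1)$, where $g$ is $1$-CL. Define
\[
\varphi=\|(a,y)\|_q-y-2a,\qquad \psi_1=\varphi+w,\qquad \psi_2=\frac{2w-y}4,\qquad
h=\max\{20+\psi_1,\ 20+\psi_2,\ \|x\|\}.
\]
The function $h$ is convex, coercive and nonnegative. Put $D=2w+y$. Then $4(\psi_1-\psi_2)=4\varphi+D$, and $-2a\le\varphi\le0$ whenever $a,y\ge0$.

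\paragraph{The flow.}
We have $\bar x=(0,0,1)$, $\Rc=Z=\{a=0\}$ and $N=\R\times\{0\}^2$. The vector $(0,1)$ is a subgradient of $\|\cdot\|_q$ at the origin. Hence the slow flow is
\[
z(s)=(0,0,1-s)\quad(0\le s\le1),\qquad z(s)=(s-1)\big(0,\tfrac14,-\tfrac12\big)\quad(1\le s\le8).
\]
On the second piece, $h(z(s))=20-\frac5{16}(s-1)$. Choose $\eta$ so that $h_\infty+\eta=18$. Then $T(\eta)=37/5$.

\paragraph{The iterates.}
Suppose that $a,y\ge0$ and $(a,y)\ne0$, and let $\xi\in[0,1]^2$ be the gradient of $\|\cdot\|_q$ at $(a,y)$. A step that uses $\psi_1$, and a step that uses $\psi_2$, lead respectively to
\[
\big(\beta(2-\xi_1),\ y+\beta(1-\xi_2),\ w-\beta\big)\qquad\text{and}\qquad\big(0,\ y+\beta/4,\ w-\beta/2\big).
\]
A tie leads to a convex combination of the two. The first step uses $\psi_1$ and gives $y^{(1)}=\beta$. By induction, for $1\le t\le8/\beta$ we have $0\le a^{(t)}\le2\beta$, $\beta\le y^{(t)}\le\beta t$ and $|w^{(t)}|\le7$. These bounds give $\|x^{(t)}\|<11<20+\psi_2(x^{(t)})$, so the third piece of $h$ is never active.

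At each step, $y$ does not decrease, $\psi_2$ decreases, and $D$ decreases by an amount in $[3\beta/4,2\beta]$. For $t\ge1$, only $\psi_1$ is active when $D>16\beta$, and only $\psi_2$ is active when $D<0$.

Let $\tau$ be the first step with $D<0$, and put $Y=y^{(\tau)}$. Then $\beta\le Y\le\beta\tau\le3$. All but $O(1)$ of the steps before $\tau$ use $\psi_1$, so $w^{(\tau)}=1-\beta\tau+O(\beta)$. Since $2w^{(\tau)}+Y=O(\beta)$,
\[
\beta\tau=1+\frac Y2+O(\beta),\qquad \psi_2(x^{(\tau)})=-\frac Y2+O(\beta)>-2 .
\]
In particular, $h>18$ up to step $\tau$. After that, $h=20+\psi_2$ decreases by exactly $5\beta/16$ per step. Hence
\begin{equation}
\label{eq:shift}
\beta t_2=1+\frac Y2+\frac{16}5\Big(2-\frac Y2\Big)+O(\beta)=T(\eta)-\frac{11}{10}Y+O(\beta).
\end{equation}

\paragraph{The size of the shift.}
For $t\le1/(2\beta)$ we have $D\ge1$, so the step uses $\psi_1$ and $a^{(t)}\ge\beta$. This proves the bound on $g$. The function $r\mapsto1-(1+r)^{-(q-1)/q}$ is increasing and concave. On $[0,1]$ it is therefore at least $c_qr$, where $c_q=1-2^{-(q-1)/q}$. For $1\le t\le1/(2\beta)$, we have $y^{(t)}\le Y$, so
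\[
1-\xi_2=1-\big(1+(a^{(t)}/y^{(t)})^q\big)^{-(q-1)/q}\ge c_q(\beta/Y)^q .
\]
The same bound holds at $t=0$, where $\xi_2=0$. Summing the increments of $y$ gives $Y\ge\frac12c_q(\beta/Y)^q$, that is, $Y\ge c\beta^{q/(q+1)}$. Since $\beta t_1=O(\beta\log(1/\beta))$, \eqref{eq:shift} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\paragraph{Regression.}
By Sard's theorem, almost every $y^*$ is a regular value of the restriction of $F$ to each of the finitely many coordinate subspaces of $\R^p$. Fix such a $y^*$. Let $z_0\in Z$, and let $I$ be its set of zero coordinates. The columns of $A(z_0)$ outside $I$ span $\R^n$, and the same holds at nearby points. So $\dim E_J=p-|J|-n$ near $z_0$ for every $J\subset I$, which is the rank condition. Also $\|\nabla g\|^2=n^{-2}\|A^\top(F-y^*)\|^2\ge cg$ near $z_0$. By Lemma~\ref{lem:cl}(a), $z_0$ is regular.

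\paragraph{Classification.}
Put $r_i=\max(1-q_i(x),0)$. Near a zero of $g$, all margins are at least $\frac12$. Euler's identity gives
\[
\|\nabla g(x)\|\,\|x\|\ge-\ip{\nabla g(x)}{x}=\frac kn\sum_ir_iq_i(x)\ge\frac k{2n}\sum_ir_i\ge\frac k{2n}\sqrt{2n\,g(x)} .
\]
By Lemma~\ref{lem:cl}(a), every zero is regular.

\paragraph{The whole trajectory.}
The set $K=\{z\in Z:h(z)\le\max_{B(x^{(0)},r)}h\}$ is compact and does not depend on $\alpha$. Choose $\alpha_{\max}$ so that Lemma~\ref{lem:cl}(b) applies and every point of $K$ is stable for the step size $\alpha_{\max}$. For $\alpha<\alpha_{\max}$, we have $\bar x\in K\subset\Rc$. By \eqref{eq:energy}, the flow stays in $K$, so $S_*=\infty$. The sublevel sets in part (4) are closed subsets of $K$.

Again by \eqref{eq:energy}, $\int_0^\infty\sigma(z(s))^2\,ds<\infty$. So there are times $s_j\to\infty$ along which $\sigma(z(s_j))\to0$ and $z(s_j)$ converges. The limit is critical by lower semicontinuity, and $h$ equals $h_\infty$ there.

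Finally, \eqref{eq:fast} holds with $C_0=r$ and $c_0=\chi/4$ for every $\alpha<\alpha_{\max}$. By Step 2 of Section~\ref{app:main}, the constants $C,c,\beta_{\max}$ can be chosen independently of $\alpha$. \qed

\end{document}
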